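# Learning Networked Dynamical Systems under Latent Nodes and Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the interactions among the observed nodes of a symmetric linear networked dynamical system (NDS) driven by noise of unknown covariance. The existing guarantee requires the noise correlations to be nearly equal across pairs. We show that no such homogeneity is needed when a random fraction $\xi$ of the $N$ nodes is observed, even if the covariance is chosen adversarially given the network.

On Erdős–Rényi graphs of growing degree with Laplacian weights, all but an arbitrarily small fraction of the observed graph is recovered with polynomial time and samples. This holds for every fixed $\xi>0$ and every covariance with bounded average variance and least eigenvalue bounded below. For every symmetric network without isolated nodes, we determine up to a logarithmic factor the noise condition number at which exact identification breaks down. It is governed by eigenvector localization. On networks with regular local spectra, exact recovery has minimax sample complexity $N^{\Theta(1/\xi)}$.

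## Introduction

In brain activity, gene regulation and epidemics, units influence one another along a graph that must be inferred from time series. Two obstacles usually appear together. Most units are not recorded, and the inputs that drive different units are correlated. Either one can make disconnected nodes look connected.

Santos, Rente, Seabra and Moura (2024) asked when structural information survives both obstacles in a linear NDS with symmetric interaction matrix $A$ of spectral radius $\rho$. Their sufficient condition on the noise covariance $\Sigma$ is
$$
\frac{\max_{i\ne j}\Sigma_{ij}-\min_{i\ne j}\Sigma_{ij}}{\sigma^2_{\sf gap}}\le \frac{A^+_{\min}(1-\rho^2)}{2\rho(1+\rho^2)}. \tag{1}
$$
Here $\sigma^2_{\sf gap}$ is the common noise variance minus the largest cross-covariance, and $A^+_{\min}$ is the smallest positive weight. In a graph of degree $d$, the correlations must therefore agree to within $O(1/d)$. Beyond this range, their remedy is a sufficiently strong exogenous intervention.

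We show that the information survives far beyond (1), provided the observed nodes are sampled at random. The reason is that the covariance changes how strongly each eigenmode of $A$ is seen, but not its shape on the observed nodes. Random sampling and symmetry supply the missing amplitudes. To hide a mode altogether, the noise must be ill-conditioned or the mode must be localized.

Our contribution is threefold.

*i) Almost exact recovery under arbitrary correlations* (Theorem 1 and Corollary 1). Finitely many lags and polynomially many samples suffice. This covers the undirected Erdős–Rényi model of Santos et al., from slowly growing degrees to dense graphs.

*ii) The threshold for exact identifiability* (Theorems 2 and 3). Let $\alpha(A)$ be the largest squared entry of a unit eigenvector. At fixed $\xi$, every noise of condition number below $c/(\alpha(A)\log N)$ is harmless, and some noise of condition number at most $C/\alpha(A)$ is not. For delocalized networks and condition number $\kappa$, the critical number of observed nodes is $N^{o(1)}\max\{\sqrt N,\kappa\}$.

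*iii) The cost of exact recovery* (Theorems 4 and 5). A single ridge regression succeeds with $N^{O(1/\xi)}$ samples, for instance on random regular graphs and on cycles. Every method needs $N^{\Omega(1/\xi)}$ samples on cycles, even under all the standing assumptions of Santos et al.

## Related Work

Under white noise, Matta, Santos and Sayed (2020, 2022) established structural consistency for partially observed Erdős–Rényi networks. Chen, Wang and Shen (2022) introduced the difference of the first and third lag covariances as an estimator, and condition (1) comes from a perturbation analysis of it. That analysis applies to every observed set, whereas ours uses a random one.

Geiger et al. (2015) treat directed systems with no more latent than observed nodes, under further assumptions on the noise or the graph. Veedu and Salapaka (2023) treat structured correlations through a sparse plus low-rank decomposition. Van Waarde, Tesi and Camlibel (2018) and Coutino et al. (2020) use measured inputs. Gill and Li (2026) describe networks that produce identical outputs. Garcez Vicente and Salehkaleybar (2026) identify effects under latent confounding when the graph and a diagonal noise covariance are known. To our knowledge, no earlier result for this model allows a majority of latent nodes together with an unknown covariance that is neither structured nor nearly homogeneous.

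Several of our tools are borrowed. Hankel factorization goes back to Ho and Kalman (1966). The idea of fixing unknown modal amplitudes by an orthogonality relation at the sensors appears in structural dynamics (Bernal and Gunes 2002). Coherence conditions for randomly sampling a *known* graph diffusion appear in Huang, Needell and Tang (2021). Lemma 3 adapts the golfing scheme of Gross (2011). The resolvent equation behind Corollary 1 is standard for random Laplacians (Huang and Landon 2020).

## Problem Formulation

We consider the stationary solution of
$$
\mathbf y(t+1)=A\mathbf y(t)+\mathbf x(t+1),\qquad \mathbf y(t)\in\mathbb R^N,\quad N\ge2 .
$$
Only the nodes of a set $S$ are observed, and the target is the principal submatrix $A_S$.

**Assumption 1 (Symmetry and Stability).** $A=A^\top$ and $\|A\|\le\rho<1$.

**Assumption 2 (Noise Floor).** The $\mathbf x(t)$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succeq I$. The covariance $\Sigma$ is unknown and may depend on $A$.

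**Assumption 3 (Random Probing).** Each node belongs to $S$ with probability $\xi$, independently of the other nodes, of $(A,\Sigma)$, and of the noise.

Any positive floor can be normalized to $I$. Throughout, $C$ and $c$ are positive constants that may change between occurrences and depend only on $\rho$, unless stated otherwise. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

Let $P$ be the $|S|\times N$ selection matrix, so that $X_S=PXP^\top$. The state covariance is $R=\sum_{k\ge0}A^k\Sigma A^k$. The observed lag covariances and their estimates are
$$
\Gamma_k=PA^kRP^\top,\qquad \widehat\Gamma_k=\frac1n\sum_{t=0}^{n-1}P\mathbf y(t+k)\mathbf y(t)^\top P^\top .
$$

**Lemma 1 (Sampling Error).** *Given $A,\Sigma,S$, we have $\mathbb E\|\widehat\Gamma_k-\Gamma_k\|_F\le CN\|\Sigma\|/\sqrt n$ for every $k$.*

*Proof.* Covariances at lag $u$ are at most $\rho^{|u|}\|R\|$ in absolute value. By Isserlis' formula and Cauchy–Schwarz, each entry of $\widehat\Gamma_k$ has variance at most $2n^{-1}\|R\|^2\sum_{u\in\mathbb Z}\rho^{2|u|}$. Finally, $\|R\|\le\|\Sigma\|/(1-\rho^2)$. ∎

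For a symmetric matrix $B$, the *spectral measure at node $a$* is the probability measure $\nu_a^B(\mathcal I)=\|\mathbf 1_{\mathcal I}(B)e_a\|^2$. We abbreviate $\nu_a=\nu_a^A$. In this notation,
$$
\alpha(A)=\max_{a,\lambda}\nu_a(\{\lambda\})\in[1/N,1].
$$

## Almost Exact Recovery under Arbitrary Noise Structure

In this section $A=A_N$ is a sequence of possibly random matrices with $A\mathbf 1=\rho\mathbf 1$. The bulk of the spectrum may be narrow, so we rescale it:
$$
B=w^{-1}(A-\lambda_0I)(I-\mathbf 1\mathbf 1^\top/N).
$$
The scalars $\lambda_0$ and $w>0$ are known, and $|\lambda_0|+1/w$ is bounded by a fixed power of $N$. Off the diagonal, $wB$ differs from $A$ by a constant.

**Definition 1 (Diffuse Networks).** The sequence is *diffuse* if $m_4:=\sup_N N^{-1}\mathbb E\operatorname{tr}B^4<\infty$ and
$$
\lim_{\eta\to0}\limsup_{N\to\infty}\bar\alpha(\eta)=0,\qquad\text{where }\ \bar\alpha(\eta):=\mathbb E\,\frac1N\sum_a\sup_{|\mathcal I|\le\eta}\nu^B_a(\mathcal I).
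$$
The supremum is over intervals of length at most $\eta$.

**Theorem 1 (Almost Exact Recovery).** *Fix a diffuse sequence and $\xi,\sigma^2,\varepsilon>0$. There are constants $L,b$ and a polynomial-time estimator $\widehat B$, computed from $\widehat\Gamma_0,\dots,\widehat\Gamma_L$, with the following property. If $n\ge N^b$, then for every choice of covariances with $\operatorname{tr}\Sigma\le\sigma^2N$,*
$$
\limsup_{N\to\infty}N^{-1}\,\mathbb E\|\widehat B-B_S\|_F^2\le\varepsilon .
$$

*Proof.* The parameters $K,H>1$ and $\eta,\delta\in(0,1)$ are chosen at the end. Put $\bar\sigma^2=\sigma^2/(1-\rho^2)$, so that $R\succeq I$ and $\operatorname{tr}R\le\bar\sigma^2N$. Partition $[-K,K)$ into $m$ intervals $\mathcal I_j$ of length $\eta$, with midpoints $t_j$. Set
$$
E_j=\mathbf 1_{\mathcal I_j}(B),\qquad d_j=\operatorname{rank}E_j,\qquad \Delta=P^\top P-\xi I .
$$
If $Y$ is symmetric, is determined by $(A,\Sigma)$, and satisfies $\|Y\|\le H$, then independence of the probes gives
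$$
\mathbb E\sum_j\|E_j\Delta YE_j\|_F^2
=\xi(1-\xi)\,\mathbb E\sum_{j,a}\|E_je_a\|^2\|E_jYe_a\|^2\le H^2N\bar\alpha(\eta). \tag{2}
$$

*Step 1: the noise hides few modes.* On the range of $E_j$, let $F_j$ be the spectral projector of $E_jRP^\top PRE_j$ for the interval $[0,\xi^2/4]$. Put $F=\sum_jF_j$ and $f=\operatorname{tr}F$.

Let $r(h)$ count the eigenvalues of $R$ above $h$. Since $\int_1^Hr(h)\,dh\le\bar\sigma^2N$, some $h\in[1,H]$ satisfies $h\,r(h)\le\bar\sigma^2N/\log H$. Let $Y=\min(R,h)$, obtained by truncating eigenvalues.

Let $Q$ be the orthogonal projector onto the vectors of $\ker(R-Y)$ supported on $S$. Then $QY=QR$, and $P^\top P-Q$ is a projector of rank at most $r(h)$. With $u=\operatorname{tr}(FYF)\ge f$,
$$
\xi u=\operatorname{tr}(FQRF)+\operatorname{tr}\big(F(P^\top P-Q)YF\big)-\operatorname{tr}(F\Delta YF).
$$
For a unit vector $x$ in the range of some $F_j$, we have $\|QRx\|\le\|PRx\|\le\xi/2$. So the first term is at most $\xi u/2$. The second is at most $\sqrt{r(h)}\,\|YF\|_F\le\sqrt{r(h)hu}$. The third has absolute value at most $\sqrt u\,(\sum_j\|E_j\Delta YE_j\|_F^2)^{1/2}$. Solving for $u$ and using (2),
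$$
\mathbb Ef\le 8\xi^{-2}N\big(\bar\sigma^2/\log H+H^2\bar\alpha(\eta)\big). \tag{3}
$$

*Step 2: filtering.* Say that a matrix has *type $(s,r)$* if it is a matrix of norm at most $s$ plus a matrix of rank at most $r$.

By Definition 1 and Markov's inequality, there is a fixed compact set $U$, avoiding the endpoints of the $\mathcal I_j$, with the following property. For large $N$, with probability at least $1-\delta/2$, at most $\delta N/(3m)$ eigenvalues of $B$ lie outside $U$.

Put $h'=3m\bar\sigma^2/\delta$. Then $R$ has type $(h',\delta N/(3m))$. By Weierstrass' theorem, choose polynomials $g_j$ with $|g_j-\mathbf 1_{\mathcal I_j}|\le\delta/(2h')$ on $U$, and let $L$ be their largest degree. Write $g_j((\lambda-\lambda_0)/w)=\sum_kg_{jk}\lambda^k$ and define
$$
\widehat M_j=\sum_{k\le L}g_{jk}\widehat\Gamma_k .
$$
The matrices $\sum_kg_{jk}A^k$ and $g_j(B)$ agree on $\mathbf 1^\perp$. Hence $(\sum_kg_{jk}A^k-E_j)R$ has type $(\delta/2,\,1+2\delta N/(3m))$.

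The $g_{jk}$ and $\|\Sigma\|$ are polynomially bounded in $N$. For $b$ large, Lemma 1 therefore bounds the sampling error in every $\widehat M_j$ by $\delta/2$, with probability tending to one. Thus, for large $N$, on an event $\Omega$ of probability at least $1-\delta$,
$$
\widehat M_j-PE_jRP^\top\ \text{ has type }(\delta,\delta N/m)\ \text{ for all } j. \tag{4}
$$

*Step 3: recovering the projectors.* Let $\Pi_j$ project onto the left singular vectors of $\widehat M_j$ with singular value above $\delta$. By (4), $\operatorname{rank}\Pi_j\le d_j+\delta N/m$, and $(I-\Pi_j)PE_jRP^\top$ has type $(2\delta,\delta N/m)$.

By the definition of $F_j$, there is $W_j$ with $\|W_j\|\le2/\xi$ and $E_jRP^\top W_j=E_j-F_j$. Hence $(I-\Pi_j)PE_j$ has type $(4\delta/\xi,\ \delta N/m+\operatorname{tr}F_j)$. It also has norm at most $1$ and rank at most $d_j$, so
$$
\sum_j\|(I-\Pi_j)PE_j\|_F^2\le f+17\delta N/\xi^2 .
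$$
Expanding the squares gives the identity
$$
\|\xi\Pi_j-[E_j]_S\|_F^2=\xi^2(\operatorname{rank}\Pi_j-d_j)+\|E_j\Delta E_j\|_F^2+2\xi\|(I-\Pi_j)PE_j\|_F^2 .
$$
Let $V$ be the sum of the left side over $j$. By (2) and (3),
$$
\mathbb E[V\mathbf 1_\Omega]\le\theta N,\qquad \theta:=C\xi^{-2}\big(\delta+\bar\sigma^2/\log H+H^2\bar\alpha(\eta)\big).
$$

*Step 4: the estimator.* Let $\widetilde B=\xi\sum_jt_j\Pi_j$, and obtain $\widehat B$ by clipping its eigenvalues to $[-K,K]$. Clipping is the Frobenius projection onto the operator-norm ball of radius $K$, which contains $X=\sum_jt_j[E_j]_S$. On $\Omega$, the ranks of the matrices $\xi\Pi_j-[E_j]_S$ sum to at most $3N$. Therefore
$$
\|\widehat B-X\|_F^2\le\langle\widehat B-X,\widetilde B-X\rangle\le2K\|\widetilde B-X\|_*\le2K^2\sqrt{3NV}.
$$
Off $\Omega$, the left side is at most $4K^2N$. Also $\mathbb E\|X-B_S\|_F^2\le N(\eta^2+m_4/K^2)$. Altogether,
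$$
N^{-1}\mathbb E\|\widehat B-B_S\|_F^2\le2\eta^2+2m_4/K^2+4K^2\big(\sqrt{3\theta}+2\delta\big).
$$
Choose $K$ large, then $H$ large, then $\eta$ small, then $\delta$ small. ∎

We now apply this to the Laplacian rule. Let $G$ be the adjacency matrix of an Erdős–Rényi graph with edge probability $p$, and let
$$
A=\rho I-\gamma\big(\operatorname{diag}(G\mathbf 1)-G\big),\qquad N^{-2}\le\gamma\le\rho/\max\{d_{\max},1\}.
$$
The edge weight $\gamma$ may depend on the graph. We take $p$, $\gamma$ and $\rho$ as known.

**Corollary 1 (Erdős–Rényi Networks).** *Suppose $Np(1-p)\to\infty$, and fix $\xi,\sigma^2,\varepsilon>0$. There is a classifier, using polynomial time and samples, that for large $N$ mislabels at most $\varepsilon N^2p(1-p)$ observed pairs in expectation, for every $\Sigma\succeq I$ with $\operatorname{tr}\Sigma\le\sigma^2N$.*

The errors are thus an arbitrarily small fraction of both the connected and the disconnected observed pairs.

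*Proof.* Put $q^2=Np(1-p)$, $w=\gamma q$ and $\lambda_0=\rho-\gamma pN$. Then $B=W-\operatorname{diag}(W\mathbf 1)$, where $W_{ij}=(G_{ij}-p)/q$ for $i\ne j$ and $W_{ii}=0$. Declare an edge when $q\widehat B_{ij}+p>1/2$. This makes at most $2q^2\|\widehat B-B_S\|_F^2$ errors, so it suffices to check Definition 1.

The off-diagonal entries of $W$ are centered, have variance $1/N$, and are bounded by $1/q$. Hence $\mathbb E\operatorname{tr}W^4\le N(2+q^{-2})$ and $\mathbb EB_{aa}^4\le3+q^{-2}$, which gives $m_4<\infty$.

Fix $z=t+\mathrm i\eta$. Let $g_a=[(B-z)^{-1}]_{aa}$, let $\bar g$ be the average of the $g_a$, and put $\zeta=z+\bar g$. Let $u$ be column $a$ of $W$ without its diagonal entry. Deleting row and column $a$ from $B$ leaves $B'-\operatorname{diag}(u)$, with $B'$ independent of $u$. By Schur's formula,
$$
1/g_a=B_{aa}-z-u^\top(B'-\operatorname{diag}(u)-z)^{-1}u .
$$
Dropping $\operatorname{diag}(u)$ changes the quadratic form by at most $\|u\|^2/(q\eta^2)$. Given $B'$, the resulting form has variance $O(q^{-2}\eta^{-2})$ and mean $N^{-1}\operatorname{tr}(B'-z)^{-1}$. This mean is $\bar g+o(1)$, by the same perturbation bound and eigenvalue interlacing. Thus $\mathbb E|g_a-(B_{aa}-\zeta)^{-1}|\to0$.

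By the central limit theorem applied to pairs of nodes, the empirical law of the $B_{aa}$ tends in probability to the standard normal law $\Phi$. So $\bar g=\int(x-\zeta)^{-1}d\Phi(x)+o(1)$ in probability. Take imaginary parts and use $\operatorname{Im}\zeta=\eta+\operatorname{Im}\bar g$. With high probability,
$$
\int|x-\zeta|^{-2}d\Phi(x)\le2 .
$$
The normal density is bounded below on compact sets, so this forces $\operatorname{dist}(\zeta,[-K,K])\ge c_K>0$, with $c_K$ independent of $z$. Outside an event of vanishing probability, $|B_{aa}|\le K$ therefore implies
$$
\nu_a^B([t-\eta,t+\eta])\le2\eta\operatorname{Im}g_a\le4\eta/c_K .
$$
Apply this on the finite grid $t\in\eta\mathbb Z\cap[-K-1,K+1]$. We obtain $\limsup_N\bar\alpha(\eta)\le4\eta/c_K+m_4/K^4+1/K^2$. Let $\eta\to0$ and then $K\to\infty$. ∎

**Remark 1 (Exogenous Interventions).** For any noise with bounded variances, an independent white input of *any* fixed positive variance supplies the floor. To enforce (1) instead, its variance may have to grow linearly with the degree.

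## Exact Recovery: Error Characterization

From now on $A$ and $\Sigma$ are deterministic, and $A\mathbf 1=\rho\mathbf 1$ is not required.

**Definition 2 (Identifiability).** $A_S$ is *identifiable* if every $N$-node system with symmetric $A'$, $\|A'\|<1$, $\Sigma'\succ0$, and the same observed law satisfies $A'_S=A_S$.

For $j=0,1$, let $H_j=[\Gamma_{k+l+j}]_{k,l=0}^L$ be a block Hankel matrix, and let $h_j$ be its first block row. Define the affine map
$$
\mathcal F(Z)=\big(H_1ZH_0^\top-H_0ZH_1^\top,\ \ h_0Zh_0^\top-I\big).
$$
With hats denoting empirical versions, our estimator is the ridge regression
$$
\widehat Z=\arg\min_Z\ \|\widehat{\mathcal F}(Z)\|_F^2+\tfrac1n\|Z\|_F^2,\qquad \widehat A_S=\widehat h_1\widehat Z\,\widehat h_0^\top. \tag{5}
$$
Its only parameter is $L$. For the analysis, let $\mathcal O$ stack the blocks $PA^k$, and let $\mathcal V$ stack the blocks $PRA^k$, for $0\le k\le L$.

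**Lemma 2 (Error Characterization).** *Suppose that, for some $0<s\le1\le\Lambda$, all $x\in\mathbb R^N$ and all $X\in\mathbb R^{N\times N}$,*
$$
\min\{\|\mathcal Ox\|,\|\mathcal Vx\|\}\ge s\|x\|, \tag{6}
$$
$$
\|X\|_F\le\Lambda\big(\|AX-XA\|_F+\|X_S\|_F\big). \tag{7}
$$
*Then $A_S$ is identifiable. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\widehat A_S-A_S\|_F\le C\Lambda N^5\left(\frac{(L+1)\|\Sigma\|}{s\,\delta}\right)^4\frac1{\sqrt n}.
$$

*Proof.* We have $H_j=\mathcal OA^j\mathcal V^\top$ and $h_j=PA^j\mathcal V^\top$. With $X=\mathcal V^\top Z\mathcal V$,
$$
\mathcal F(Z)=\big(\mathcal O(AX-XA)\mathcal O^\top,\ [X-I]_S\big),\qquad h_1Zh_0^\top=[AX]_S .
$$
Applying (7) to $X-I$ and using (6),
$$
\|h_1Zh_0^\top-A_S\|_F\le2\Lambda s^{-2}\|\mathcal F(Z)\|_F . \tag{8}
$$
The matrix $Z_*=(\mathcal V^+)^\top\mathcal V^+$, built from the pseudoinverse, gives $X=I$. Thus $\mathcal F(Z_*)=0$, and $z:=\|Z_*\|_F\le\sqrt N s^{-2}$.

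A competing system has the same $H_0$, which has rank $N$. Its matrix $\mathcal V'$ is therefore injective, and its $Z'_*$ satisfies $\mathcal F(Z_*')=0$ and $h_1Z_*'h_0^\top=A'_S$. By (8), $A'_S=A_S$.

Next, $\|H_j\|\le C\|\Sigma\|$ and $\|\widehat H_j-H_j\|\le\sum_{k\le2L+1}\|\widehat\Gamma_k-\Gamma_k\|$. Put $\tau=n^{-1/2}$ and $b=C((L+1)N\|\Sigma\|/\delta)^2$. By Lemma 1 and Markov's inequality, with probability at least $1-\delta$, the empirical versions of $\mathcal F(Z)$ and $h_1Zh_0^\top$ err by at most $b\tau\|Z\|_F$, for all $Z$.

Comparing the objective at $\widehat Z$ and at $Z_*$ gives
$$
\|\widehat Z\|_F\le(1+b)z,\qquad \|\widehat{\mathcal F}(\widehat Z)\|_F\le(1+b)\tau z .
$$
Hence $\|\mathcal F(\widehat Z)\|_F\le(1+b)^2\tau z$. By (8), the total error is at most $3\Lambda s^{-2}(1+b)^2\tau z$. ∎

## Identifiability under Noise Structure

We say that $\Sigma$ is *$\kappa$-conditioned* if
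$$
\Sigma=\Sigma_0+\Sigma_1,\qquad I\preceq\Sigma_0\preceq\kappa I,\qquad \Sigma_1\succeq0,\qquad A\Sigma_1=\Sigma_1A .
$$
When $A\mathbf 1=\rho\mathbf 1$, the term $\Sigma_1$ accommodates a common input $\beta\mathbf 1\mathbf 1^\top$ of any strength. Before the main theorem, we show that random probing yields (6) and (7).

**Lemma 3 (No Hidden Modes).** *Let $\phi_0,\dots,\phi_L$ be real polynomials with $D:=\sum_k\phi_k(A)^2\succeq I$, and put $\Psi_k=\phi_k(A)D^{-1/2}$. Suppose that*
$$
\Big\|\sum_ku_k\Psi_ke_a\Big\|^2\le\alpha\|u\|^2\qquad\text{for all nodes $a$ and all }u\in\mathbb R^{L+1}. \tag{9}
$$
*If $\Sigma$ is $\kappa$-conditioned and $\xi\ge C\kappa\alpha\log N$, then with probability at least $1-1/N$,*
$$
\|x\|^2\le N^5\sum_k\|PR\phi_k(A)x\|^2\qquad\text{for all }x .
$$
*The same holds with $I$ in place of $R$.*

*Proof.* Write $R=R'+R''$, where $I\preceq R'\preceq\kappa'I$ with $\kappa'=\kappa/(1-\rho^2)$, and $R''\succeq0$ commutes with $A$. We use only this decomposition, which $I$ also admits.

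Define $O_ax=(e_a^\top\Psi_kx)_k$ and $V_ax=(e_a^\top R\Psi_kx)_k$. Then $\|O_a\|^2\le\alpha$ and $\sum_aO_a^\top O_a=I$, so $\alpha\ge1/N$. Set
$$
M=\sum_aO_a^\top V_a=M'+R'',\qquad M'=\sum_k\Psi_kR'\Psi_k .
$$
We have $I\preceq M'\preceq\kappa'I$ and $M'\preceq M$. Consequently, both $\sum_k\|R'\Psi_kx\|^2$ and $\|M'x\|^2$ are at most $\kappa'\langle x,M'x\rangle\le\kappa'\|Mx\|^2$. Also $\sum_k\|R''\Psi_kx\|^2=\|Mx-M'x\|^2$. The triangle inequality gives
$$
\sum_a\|V_ax\|^2\le9\kappa'\|Mx\|^2 .
$$
The matrices $T_a=O_a^\top V_aM^{-1}$ therefore satisfy
$$
\sum_aT_a=I,\qquad\sum_a\|T_ax\|^2\le9\kappa'\alpha\|x\|^2 .
$$

Let $\ell=\lceil\log_2(8N^2)\rceil$. For $C$ large, $\xi\ge18\kappa'\alpha\ell$. By coupling, we may assume that $S$ contains independent random sets $S_1,\dots,S_\ell$, each sampled at rate $\xi/\ell$. The matrices $U_i=(\ell/\xi)\sum_{a\in S_i}T_a$ have mean $I$, and
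$$
\mathbb E\|(I-U_i)x\|^2\le(\ell/\xi)\sum_a\|T_ax\|^2\le\tfrac12\|x\|^2 .
$$
By independence, $Z_i=(I-U_1)\cdots(I-U_i)$, with $Z_0=I$, satisfies $\mathbb E\|Z_i\|_F^2\le N2^{-i}$. By Markov's inequality, with probability at least $1-1/N$, both $\|Z_\ell\|\le1/2$ and $\sum_i\|Z_i\|\le8N^{3/2}$.

On this event, the identity $I=Z_\ell+\sum_{i=1}^\ell Z_{i-1}U_i$ yields
$$
\|x\|\le16N^{3/2}(\ell/\xi)\sum_{a\in S}\|T_ax\| .
$$
Apply this to $Mx$, and use Cauchy–Schwarz and $\ell/\xi\le1/(18\alpha)$:
$$
\|x\|^2\le\|Mx\|^2\le N^4\alpha^{-1}\sum_{a\in S}\|V_ax\|^2\le N^5\sum_k\|PR\Psi_kx\|^2 .
$$
Finally, replace $x$ by $D^{1/2}x$. ∎

The next proof uses the matrix Chernoff bound (Tropp 2012). Consider independent positive semidefinite $m\times m$ matrices of norm at most $b$, whose expected sum is $\succeq\mu I$. Then their sum is $\succeq(\mu/2)I$, except with probability at most $me^{-\mu/(8b)}$.

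**Lemma 4 (Symmetry Fixes the Amplitudes).** *Let $0<\eta\le1$. Suppose $\nu_a(\mathcal I)\le\alpha$ for every node $a$ and every interval of length at most $\eta$. If $\xi^2\ge C\alpha\log N$, then (7) holds with $\Lambda=5/(\xi\eta)$, with probability at least $1-1/N$.*

*Proof.* Let $E_j=\mathbf 1_{[j\eta,(j+1)\eta)}(A)$, and let $\mathcal X$ be the space of matrices with $E_iXE_j=0$ whenever $|i-j|>1$. For $X\in\mathcal X$,
$$
\|Xe_a\|^2=\sum_i\|E_iX(E_{i-1}+E_i+E_{i+1})e_a\|^2\le3\alpha\|X\|_F^2,
$$
and the same bound holds for rows.

We may assume that $S$ contains two independent sets of rate $\xi/2$, with selection matrices $P_1,P_2$. Apply the Chernoff bound on $\mathcal X$ to the quadratic forms $\|e_a^\top X\|^2$. This gives $\|P_1X\|_F^2\ge(\xi/4)\|X\|_F^2$ for all $X\in\mathcal X$. Given $P_1$, apply it again to the forms $\|P_1Xe_a\|^2$. We obtain
$$
\|X_S\|_F^2\ge\|P_1XP_2^\top\|_F^2\ge(\xi^2/16)\|X\|_F^2\qquad\text{for all }X\in\mathcal X,
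$$
except with probability at most $2N^2e^{-\xi^2/(192\alpha)}\le1/N$.

Split a general $X$ as $X'+X''$, with $X'\in\mathcal X$ and $X''\perp\mathcal X$. In an eigenbasis of $A$, the commutator multiplies each entry by a difference of eigenvalues. Hence $\|X''\|_F\le\|AX-XA\|_F/\eta$. Combine this with $\|X'\|_F\le(4/\xi)(\|X_S\|_F+\|X''\|_F)$. ∎

**Theorem 2 (Identifiability).** *Let $\Sigma$ be $\kappa$-conditioned, put $\alpha=\alpha(A)$, and suppose*
$$
\xi\ge C\max\big\{\kappa\alpha\log N,\ \sqrt{\alpha\log N}\big\}. \tag{10}
$$
*With probability at least $1-3/N$ over $S$, the matrix $A_S$ is identifiable, and the estimator (5) with $L=N-1$ converges to it in probability at rate $n^{-1/2}$.*

*Proof.* In Lemma 3, take the Lagrange interpolation polynomials at the distinct eigenvalues of $A$. They have degree below $N$. The $\Psi_k$ are then the eigenprojectors, so (9) holds. Hence $\mathcal O$ and $\mathcal V$ are injective, which is (6) for some $s>0$. Lemma 4, with $\eta$ below the smallest gap between distinct eigenvalues, gives (7). Apply Lemma 2. ∎

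Each term of (10) corresponds to a way of losing information.

**Theorem 3 (Loss of Information).**

*(a) Let $v$ be a unit eigenvector of $A$, and let $J$ be a set of nodes with $m=\sum_{a\in J}v_a^2>0$. There is a covariance with $I\preceq\Sigma\preceq16(1-\rho^2)^{-2}m^{-1}I$ such that $A_S$ is not identifiable whenever $S\cap J=\emptyset$ and $Pv\ne0$.*

*(b) If $|S|(|S|+1)/2<N$ and no eigenvector of $A$ vanishes on $S$, then $A_S$ is not identifiable, whatever $\Sigma$ is.*

*Proof.* (a) Let $Av=\lambda v$, and let $v_J$ agree with $v$ on $J$ and vanish elsewhere. Put
$$
u=\frac{(I-\lambda A)v_J}{(1-\lambda^2)m},\qquad \Sigma=2uu^\top+2\|u\|^2(I-vv^\top).
$$
Then $\langle u,v\rangle=1$ and $\|u\|^2\le4(1-\rho^2)^{-2}/m$. On a plane containing $u$ and $v$, the matrix $\Sigma/2$ has trace $2\|u\|^2$ and determinant $\|u\|^2$. On the orthogonal complement it equals $\|u\|^2I$. Thus $I\preceq\Sigma\preceq4\|u\|^2I$.

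Since $\Sigma v=2u$, the vector $Rv=(I-\lambda A)^{-1}\Sigma v$ is a multiple of $v_J$. So $PRv=0$. For small $t\ne0$, the matrix $A'=A+tvv^\top$ is stable and $\Sigma'=R-A'RA'$ is positive definite. This system has state covariance $R$. As $A'^k-A^k$ is a multiple of $vv^\top$, it has the same $\Gamma_k$ for all $k$. Yet $A'_S\ne A_S$.

(b) The symmetric matrices commuting with $A$ form a space of dimension at least $N$. Its subspace $\mathcal K=\{X:X_S=0\}$ is therefore nonzero.

Suppose $A\mathcal K\subseteq\mathcal K$. For each $X\in\mathcal K$ and each eigenprojector $E$, we then have $EXE=EX\in\mathcal K$, so $PEXEP^\top=0$. Since $P$ is injective on each eigenspace, $X=0$, a contradiction. Hence some $X\in\mathcal K$ has $[AX]_S\ne0$.

For small $t\ne0$, let $T=(I+tX)^{1/2}$. The rows of $PT$ are orthonormal, so $PT=PU$ for an orthogonal matrix $U$. The process $UT^{-1}\mathbf y$ has the same observed coordinates as $\mathbf y$. Its interaction matrix $A'=UAU^\top$ is symmetric and stable, and $A'_S=A_S+t[AX]_S\neq A_S$. ∎

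**Noise tolerance of a given network.** Fix $\xi\in(0,1)$, and let $A$ have no isolated node. Choose $v$ and $J=\{a\}$ with $v_a^2=\alpha(A)$. Since $v$ has another nonzero entry, part (a) applies with probability at least $\xi(1-\xi)$. So every noise with $\kappa\le c\xi^2/(\alpha(A)\log N)$ allows identification with high probability, while some noise with $\kappa=C/\alpha(A)$ does not.

**Number of observed nodes.** Suppose $C\alpha(A)\log N\le\xi\le1/2$. If $\xi N\le\sqrt N$, then part (b) applies with high probability, by Lemma 3 and Chebyshev's inequality.

If instead $\kappa\ge C\xi N$, let $J$ consist of the $\lceil1/(2\xi)\rceil\le1/\xi$ entries of largest modulus of any unit eigenvector. Then $m\ge1/(2\xi N)$. The eigenvector has at least $1/\alpha(A)\ge2/\xi$ nonzero entries, so part (a) applies with probability at least $(1-e^{-1})/4$.

When $\alpha(A)=N^{-1+o(1)}$, these two bounds match (10). The critical number of observed nodes is then $N^{o(1)}\max\{\sqrt N,\kappa\}$.

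**Remark 2 (Scope).** Taking $J$ to be the latent set in (a) shows why exact identification requires that the noise not be chosen with knowledge of both $A$ and $S$. Theorem 3 concerns the weights. Its competing matrices may have negative entries, and it does not rule out recovering the graph from additional prior information.

## Sample Complexity

Finite-sample bounds require control of the spectral measures on intervals as well as at points. For $|\lambda_0|\le1$ and $0<w\le1$, let $\omega$ be the law of $\lambda_0+w\cos\theta$, with $\theta$ uniform on $[0,\pi]$. We assume that, for some $\mu\ge1$ and $\alpha>0$,
$$
\nu_a(\mathcal I)\le\mu\,\omega(\mathcal I)+\alpha\qquad\text{for all nodes $a$ and all intervals }\mathcal I. \tag{11}
$$

**Theorem 4 (Exact Recovery).** *Suppose $\Sigma$ is $\kappa$-conditioned and (10) and (11) hold with the same $\alpha$, for a sufficiently large $C$. Take $L=\lceil C\mu\kappa\,\xi^{-1}\log N\rceil$. Then, for a constant $C'$ depending only on $\rho$, with probability at least $1-4/N$,*
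$$
\|\widehat A_S-A_S\|_F\le\|\Sigma\|^4\,N^{C'\mu\kappa\log(5/w)/\xi}\,n^{-1/2}.
$$
*In particular, for nonnegative $A$, thresholding at $A^+_{\min}/2$ recovers the observed graph exactly once the right side is below $A^+_{\min}/2$.*

*Proof.* Let $\phi_k(\lambda)$ be the $k$th Chebyshev polynomial evaluated at $(\lambda-\lambda_0)/w$, and put $D(\lambda)=\sum_{k\le L}\phi_k(\lambda)^2\ge1$. For a unit vector $u$, the left side of (9) equals
$$
\int\frac{(\sum_ku_k\phi_k)^2}{D}\,d\nu_a .
$$
The integrand is at most $1$, so the region outside $[\lambda_0-w,\lambda_0+w]$ contributes at most $2\alpha$.

Inside, write $\lambda=\lambda_0+w\cos\theta$. Summing $\cos^2k\theta+\cos^22k\theta\ge7/16$ over $0\le k\le L/2$ gives $D\ge L/10$. Put $g(\theta)=\sum_ku_k\cos k\theta$, and split $[0,\pi]$ into $L$ equal arcs. As in Gallagher's proof of the large sieve,
$$
\sum_{\text{arcs}}\max g^2\le\frac L\pi\int_0^\pi g^2+2\int_0^\pi|gg'|\le8L .
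$$
Each arc has $\nu_a$-mass at most $\mu/L+\alpha$. So (9) holds with constant $80\mu/L+82\alpha$, and Lemma 3 applies to both $R$ and $I$.

By the Chebyshev recurrence, the absolute values of the monomial coefficients of $\phi_k$ sum to at most $(5/w)^k$. Hence (6) holds with $1/s=2N^3(5/w)^L$.

Every interval satisfies $\omega(\mathcal I)\le\sqrt{|\mathcal I|/w}$. Lemma 4 therefore applies with $\eta=w(\alpha/\mu)^2$ and $2\alpha$ in place of $\alpha$. As $\alpha\ge\alpha(A)\ge1/N$, it gives $\Lambda\le5\mu^2N^2/(w\xi)$.

Now use Lemma 2 with $\delta=1/N$. Each of $N$, $L+1$, $\mu$, $1/\xi$ and $1/w$ is at most $(5/w)^L$. The error is thus at most $\|\Sigma\|^4(5/w)^{CL}/\sqrt n$. ∎

**Example: cycles.** If $A$ is $w/2$ times the adjacency matrix of an $N$-cycle, each $\nu_a$ is uniform on the points $w\cos(2\pi j/N)$, $0\le j<N$. So (11) holds with $\lambda_0=0$, $\mu=1$ and $\alpha=2/N$.

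**Example: random graphs.** If the diagonal entries of $(B-z)^{-1}$ are bounded on the line $\operatorname{Im}z=\eta$, then $\nu_a^B(\mathcal I)=O(|\mathcal I|+\eta)$. For each fixed $\varepsilon>0$, this boundedness holds with high probability at $\eta=N^{-1+\varepsilon}$ for the normalized adjacency matrices of:

- random $d$-regular graphs with fixed $d\ge3$ (Huang and Yau 2024);
- Erdős–Rényi graphs with $C\log N\le Np\le(\log N)^{20}$ (He, Knowles and Marcozzi 2019, equation (2.4)).

Thus $\alpha(A)=N^{-1+o(1)}$ whenever $A$ is a nonconstant affine function of such an adjacency matrix. For random regular graphs with a fixed Laplacian weight, (11) holds with $\lambda_0=0$, $w=1$, $\mu=O(1)$ and $\alpha=O(N^{-1+\varepsilon})$. Exact recovery then takes $N^{O(\kappa/\xi)}$ samples when $\|\Sigma\|$ is polynomially bounded.

The dependence of the exponent on $\xi$ and $w$ cannot be improved.

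**Theorem 5 (Lower Bound).** *There are absolute constants $c,w_0>0$ with the following property. Let $0<w\le w_0$ and $N^{-1/4}\le\xi\le1/2$. Consider the systems in which $A$ is $w/2$ times the adjacency matrix of some $N$-cycle, $\Sigma$ has constant diagonal, and $I\preceq\Sigma\preceq20I$. Every estimator of the observed graph that uses*
$$
n\le N^{c\log(1/w)/\xi}
$$
*consecutive samples fails with probability at least $1/2-o(1)$ on one of these systems. So does every rule that uses only the exact $\Gamma_k$ with $k\le c\,\xi^{-1}\log N$.*

*Proof.* *Step 1: two versions of a block.* Index the positions on the cycle by $\mathbb Z_N$, and consider the block $\{-4,\dots,5\}$. Put $\theta=w^2/4$, and define $u,v,v'$ by
$$
u=\theta(u+v-1),\qquad v=\theta(u+1),\qquad v'=\theta(u+v').
$$
As $w\to0$, all three are $O(\theta)$ and $u/\theta\to-1$.

We prescribe the state covariance $R$ in two versions. Both are symmetric and invariant under the reflection $j\mapsto1-j$. Apart from these symmetries, they differ from $I$ only in the following entries.

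Version 0:
$$
R_{0,0}=1+u,\quad R_{-1,-1}=1+v,\quad R_{-3,-1}=-\tfrac v2,
$$
$$
R_{0,-2}=\tfrac12,\quad R_{0,2}=-\tfrac12,\quad R_{0,4}=\tfrac12+u .
$$

Version 1:
$$
R_{-1,-1}=1+u,\quad R_{0,0}=1+v',\quad R_{-2,-2}=1+\theta u,
$$
$$
R_{-1,3}=\tfrac12+u,\quad R_{-4,-2}=-\tfrac{\theta u}2,\quad R_{-2,0}=\tfrac12\big(\tfrac u\theta-v'-\theta u\big).
$$

Set $\Sigma=R-ARA$. In both versions, substitution shows that $d_j=R_{jj}-1$ satisfies
$$
d_j=\theta(d_{j-1}+d_{j+1}+2R_{j-1,j+1})\qquad\text{for all }j .
$$
Hence $\Sigma_{jj}=1-2\theta$ for all $j$. As $w\to0$, the norm $\|R-I\|$ tends to $\sqrt3/2$ in version 0 and to $1/\sqrt2$ in version 1. For small $w_0$, the spectrum of $\Sigma$ therefore lies in $[1/10,2]$. These facts persist with any number of disjoint blocks. Multiplying $R$ and $\Sigma$ by $10$ gives the normalization in the statement.

In version 0, two nodes $a,b$ occupy positions $0,1$ and are connected. In version 1, they trade places with their outer neighbors, occupy positions $-1,2$, and are disconnected. Let $g_j$ be the entry of $A^k$ between positions at distance $j$. In *both* versions and for every $k$,
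$$
[A^kR]_{aa}=(1+u)g_0+(\tfrac12+u)g_4,\qquad [A^kR]_{ba}=(\tfrac12+u)g_1+(1+u)g_3. \tag{12}
$$
By reflection, the same holds with $a$ and $b$ exchanged.

*Step 2: an isolated block.* Let $\ell=\lfloor\log N/(20\xi)\rfloor$. Place $\lfloor N/(2\ell+10)\rfloor$ disjoint arcs of $2\ell+10$ positions on the cycle. Put a block at the middle of each arc, choosing the versions by independent fair coins.

Call an arc *isolated* if its nodes $a,b$ are its only observed nodes. These events depend only on $S$ and are independent. Each has probability $\xi^2(1-\xi)^{2\ell+8}\ge c\,\xi^2N^{-0.14}$. The expected number of isolated arcs is at least $c\,\xi^3N^{0.86}/\log N\to\infty$, so one exists with high probability. Condition on $S$ and on all coins except that of the first isolated arc.

*Step 3: indistinguishability.* The two remaining systems have the same $\Gamma_k$ for $k\le\ell$. Indeed, a row of $A^kR$ indexed outside the arc does not reach the block and is unchanged. The rows of $a$ and $b$ are supported within the arc, and their observed entries agree by (12). This proves the last assertion of the theorem.

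For $k>\ell$, the difference of the two matrices $\Gamma_k$ has norm at most $Cw^k$ and at most $2k+10$ nonzero rows. The covariance matrices of $n$ observed samples thus differ in squared Frobenius norm by at most
$$
Cn\sum_{k>\ell}(k+5)w^{2k}\le Cnw^{\ell}.
$$
Both covariance matrices are $\succeq I/4$, because the spectral densities are $\succeq(1+w)^{-2}I$. If $n\le w^{-\ell/2}$, the Kullback–Leibler divergence between the two Gaussian laws is therefore $O(nw^\ell)=o(1)$. By Pinsker's inequality, any test of whether $a$ and $b$ are connected has average error $1/2-o(1)$. Averaging over $S$ and the coins completes the proof. ∎

**Remark 3 (Feature-Based Methods).** These systems satisfy Assumptions 1–3 of Santos et al. (2024). By (12), one system can contain a connected pair and a disconnected pair whose bivariate processes have identical laws. No feature computed from a pair's own time series separates them. By Theorem 5, features built from all observed nodes also fail at exact recovery if they use a bounded number of lags. The order $\xi^{-1}\log N$ used in Theorem 4 is necessary.

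## Concluding Remarks

We studied when the interactions of a partially observed symmetric NDS can be recovered under noise of unknown covariance. With randomly placed probes, homogeneity of the correlations is unnecessary. Almost exact recovery on diffuse networks needs only a noise floor and bounded average variance. Exact identification is governed by the noise condition number and eigenvector localization. Under (11), with $\mu$, $\kappa$ and $w$ fixed as in Theorem 5 and polynomially bounded noise, exact recovery has minimax sample complexity $N^{\Theta(1/\xi)}$.

Three questions remain open here. The exponent in Theorem 1 is not explicit. For Laplacian-weighted Erdős–Rényi graphs, where nodes of extreme degree may carry localized modes, we prove almost exact rather than exact recovery. Finally, symmetry is used throughout, so directed networks are not covered.
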